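# What Else Can One Attention Layer Compute About a Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Which graph tasks can a single-layer transformer solve? Sanford et al. exhibit four "retrieval" tasks: node count, edge count, edge existence and node degree. We prove that this list is complete. On all $n$-vertex graphs outside an explicit degenerate family, every task solved at size $o(n)$ is a function of these four answers. A robust version also holds: on dense Erdős–Rényi graphs, a single layer of size $n^{1-\epsilon}$ has vanishing advantage over the best guess from the four answers, on every task. We then find a second gap. Every task solved at size $o(n^2/\log^2 n)$ is, on almost all graphs, a function of the degree sequence and the neighborhoods of the queried vertices. Both thresholds are optimal up to logarithmic factors. The two results on exact computation also hold for deterministic one-pass streaming algorithms, and hence for recurrent networks of any depth.

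## 1 Introduction

Sanford, Fatemi, Hall, Tsitsulin, Kazemi, Halcrow, Perozzi and Mirrokni [1] sort graph reasoning tasks by the transformer resources they require. Their parallelizable and search classes are defined through reductions. Their lowest class is given by examples: four retrieval tasks are solved by one narrow attention layer, whereas connectivity, shortest path and cycle detection are not.

The four examples come from a benchmark, so there is no evident reason for them to be exhaustive. An attention head can hash the edge set, select its first element in any order, or compute a linear sketch, and an MLP can then process the result. We ask whether any of this yields a *fifth* retrieval task, and how wide the layer must be before one appears.

We answer for all tasks at once, assuming only that a task does not depend on the names of the vertices. Our contributions are the following.

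1. We prove that **the four retrieval tasks are complete** for single layers of sublinear size, apart from degenerate graphs whose exclusion is necessary.
2. We extend this from exact computation to **accuracy**. On random graphs, a narrow layer cannot noticeably outperform the retrieval baseline, however low that baseline is.
3. We identify **the next level**. Degrees become available at size $\tilde O(n)$, and on almost all graphs nothing further can be computed exactly before size $\tilde\Omega(n^2)$, which suffices to store the graph.

## 2 Related work

**Lower bounds for transformers.** Single-layer lower bounds usually pass partial softmax sums between two players [2, 3], and our Lemma 4 is a version of that observation. Earlier work then supplies a separate reduction for each task. The closest results are the disjointness bounds of [1] and the quadratic bound of Ma and Sojoudi [4] for a step of depth-first search, under an encoding with several tokens per edge. Yehudai et al. [5] study depth–width trade-offs for particular graph tasks, and Chen, Peng and Wu [6] prove multi-layer bounds for a composition task. We know of no earlier classification of all graph tasks solvable by one layer.

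**Streaming and sketching.** Graph streaming lower bounds also tend to be task-specific, such as those for triangle counting [7] and connectivity [8]. There are general classifications of sums of functions of frequencies [9], and a general reduction from turnstile algorithms to linear sketches [10]. These do not determine which graph invariants are computable. Our use of symmetry alone is closer in spirit to work on evasiveness [11].

**Tools.** The guiding picture is classical. The permutation representation on vertex pairs has irreducible components of dimensions $1$, $n-1$ and $n(n-3)/2$, and antisymmetrizing over one or two transpositions removes the first one or two components. We carry out nonlinear versions of these cancellations. We also use Valiant–Vazirani isolation [12], Beneš networks [13], path coupling [14], and a mixing theorem of Amanatidis and Kleer [15].

## 3 A taxonomy of single-layer graph reasoning

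A *task* is an isomorphism-invariant function $f(G,q)$ of a graph and a tuple $q$ of $k=O(1)$ query vertices, possibly with $k=0$. Inputs use the node/edge encoding of [1]. A layer with $H$ heads, embedding dimension $m$ and precision $\beta$ has *size* $s=mH(\beta+\log n)$. Appendix A gives the details.

The *retrieval statistics* are the node count, the edge count, the degrees of the query vertices, and the adjacencies among the query vertices. The *degree statistics* are the degrees of all vertices and the neighborhoods of the query vertices.

| Information | Sufficient size | Nothing further below size |
|---|---|---|
| Retrieval statistics | $O(\log^2 n)$ | $\tilde\Omega(n)$ (Theorems 1 and 2) |
| Degree statistics | $O(n\log n)$ | $\tilde\Omega(n^2)$ (Theorem 3) |
| The whole graph | $O(n^2\log n)$ | |

### 3.1 Completeness of the retrieval tasks

Call an instance *$t$-generic* if both $G$ and its complement have a matching of size $t$ avoiding the query vertices, and each query vertex has at least $t$ neighbors and $t$ non-neighbors among the non-query vertices. For $k=0$, this includes every graph with between $2tn$ and $\binom n2-2tn$ edges.

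**Theorem 1.** *There is a constant $C$ such that any task solved by a single layer of size $s$ is a function of the retrieval statistics on all $Cs$-generic instances.*

The threshold $Cs$ is optimal up to a factor $O(\log^2 n)$ (Appendix A.3). The theorem is proved as Theorem 6 in Appendix B.

### 3.2 Accuracy on random graphs

Benchmarks measure accuracy on random inputs, which Theorem 1 does not constrain. Fix $p\in(0,1)$, and let $\mathrm{base}(f)$ be the best accuracy on $G(n,p)$ of a predictor that sees only the retrieval statistics.

**Theorem 2.** *Assign token positions to vertex pairs independently of the graph. On every task $f$, every single layer of size $s$ has accuracy at most*
$$\mathrm{base}(f)+O\big((s/n)^{1/10}\log^2 n\big).$$

Since the baseline is attained at size $O(\log^2 n)$, this determines the optimal accuracy on every task, up to $o(1)$, at all sizes from there to $n^{1-\epsilon}$. By averaging, it also covers random node embeddings. It is proved as Theorem 8 in Appendix C.

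### 3.3 A second gap

**Theorem 3.** *For fixed $p\in(0,1)$ there is $c>0$ such that any task solved by a single layer of size at most $cn^2/\log^2 n$ agrees with a function of the degree statistics on $G(n,p)$ with probability at least $1-1/n$.*

This is proved as Theorem 11 in Appendix D. The proof also gives a test for quadratic hardness that requires no reduction. If replacing two fixed edges $ac,bd$ by $ad,bc$ changes the answer on a random graph with probability $\delta$, then the task requires size $\Omega(n^2/\log^2(2/\delta))$.

For example, this replacement changes the triangle count by $-\sum_v(x_{av}-x_{bv})(x_{cv}-x_{dv})$, where $x$ is the adjacency matrix and $v$ ranges over the other vertices. The sum is odd with probability tending to $1/2$, so even the parity of the count requires size $\Omega(n^2)$.

## 4 Conclusion

The retrieval tasks of [1] generate everything that one narrow layer can compute on non-degenerate graphs. On typical graphs, exact single-layer computation has only three levels, at sizes $\tilde\Theta(1)$, $\tilde\Theta(n)$ and $\tilde\Theta(n^2)$.

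Our results use one token per edge, and the random-graph statements assume constant density. We prove an accuracy bound only for the first gap. Whether a layer of size $n^{2-\epsilon}$ can have constant advantage over the best degree-based predictor remains open.

## A Theoretical preliminaries

### A.1 Tasks and transformers

A task has values in a finite set $\mathcal Y$ and satisfies $f(\pi G,\pi q)=f(G,q)$ for every permutation $\pi$ of $[n]$. We fix the query $q=(q_1,\dots,q_k)$, write $f(G)$, and let $W$ be the set of non-query vertices. Then $f$ is invariant under $\mathrm{Sym}(W)$. We identify a graph with its edge set and with its indicator vector $x$.

The *regions* are the $k+1$ sets of pairs $\binom W2$ and $\{q_j\}\times W$. The retrieval statistics $\mathrm{ret}(G)$ are equivalent to the edges among query vertices together with the number of edges in each region.

An encoding has length $N$, with $n^2\le N\le n^{O(1)}$ so that every graph fits. It has one token per vertex and per edge in arbitrary positions, a final task token, and blanks elsewhere.

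At the task token, head $h$ assigns a token $\tau$ in position $i$ a weight $\alpha_h(\tau,i)>0$, its exponentiated score, and a value $v_h(\tau,i)\in[-2^\beta,2^\beta]^m$. Both are arbitrary and may depend on $q$. The output is a probability vector on $\mathcal Y$,
$$\psi(z_1,\dots,z_H),\qquad z_h=\frac{\sum_i\alpha_h(\tau_i,i)\,v_h(\tau_i,i)}{\sum_i\alpha_h(\tau_i,i)},$$
where $\psi$ is any map that is $2^\beta$-Lipschitz from $\ell_\infty$ to $\ell_1$. The layer *solves* $f$ if it gives the correct answer probability at least $2/3$ on every encoding.

The Lipschitz condition plays the role of finite precision. One may instead accumulate both sums in fixed-point arithmetic, as in [4], and allow arbitrary $\psi$. The next two lemmas are then immediate, and they are all we use about the architecture.

Throughout, $n$ is large and $s\le n^2$, since the theorems are otherwise trivial. Constants may depend on $k$, $p$ and the exponent bounding $N$. We put $p_0=\min(p,1-p)$, and write $\mathsf H$ and $\mathsf I$ for entropy and mutual information in bits.

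### A.2 Two summaries of an attention layer

Let $B$ be a set of pairs and $P,P'\subseteq B$. Call $(B,P,P')$ an *exchange* if $f(P\cup G_0)=f(P'\cup G_0)$ for every graph $G_0$ disjoint from $B$. By invariance, **the image of an exchange under $\mathrm{Sym}(W)$ is an exchange.**

For an integer $w\ge3$, call $f$ *$w$-summarizable* if every $B$ admits a map $\sigma_B:2^B\to[2^w]$ such that $(B,P,P')$ is an exchange whenever $\sigma_B(P)=\sigma_B(P')$. A deterministic one-pass algorithm with $w$ bits of state that is correct for all edge orders supplies such a map, namely its state after reading $P$.

**Lemma 4 (Exact summaries).** *A task solved by a single layer of size $s$ is $O(s)$-summarizable.*

*Proof.* Assume $B\neq\emptyset$. Reserve one position for each pair of $B$, holding its edge token or a blank. For a given head, let $Z$ be the total weight of these positions and $u$ their weighted mean value. The head outputs $\theta u+(1-\theta)u'$, where $\theta=Z/(Z+Z')$ and $Z',u'$ depend only on $G_0$.

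Let $\sigma_B$ record, for each head, the intervals of length $\delta=2^{-2\beta-2}$ containing $\ln Z$ and the coordinates of $u$. The number $\ln Z$ is within $\ln N$ of one of $2|B|$ possible scores, so the record has $O(s)$ bits.

Since $\theta$ is $1/4$-Lipschitz in $\ln Z$, equal records give head outputs within $2^{\beta+1}\delta$, and hence predictions within $1/2$ in $\ell_1$. Two such predictions cannot give probability $2/3$ to different answers. ∎

A *placement* fixes a position for every vertex and every pair, with absent edges left blank.

**Lemma 5 (Additive summaries).** *Fix a placement, and let $\Phi(x)$ be the output of a layer of size $s$. There are integer vectors $\lambda_e$ such that $S(x)=\sum_e x_e\lambda_e$ takes at most $2^{O(s)}$ values on graphs, and a map $\tilde\psi$ into probability vectors, such that*
$$\mathbb E_{x\sim G(n,p)}\|\Phi(x)-\tilde\psi(S(x))\|_1=O(1/n).$$

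*Proof.* In a given head, each pair has two possible weights, according to whether it is an edge. Rank the pairs by the larger weight, and call the top $\lceil 3\ln n/p_0\rceil$ pairs *heavy*. Rescale the head's weights so that the larger weight of the last heavy pair is $1$. All other pairs then have weights at most $1$.

With probability at least $1-n^{-3}$, some heavy pair takes its larger weight, and the denominator is at least $1$. This holds for all $H\le n^2$ heads with probability at least $1-1/n$.

For each head, record the bits of its heavy pairs. Also record the total contributions of the other pairs to its numerator and denominator, rounding each summand to a multiple of $\delta=2^{-2\beta-2}n^{-3}$. After scaling and subtracting a constant, this record is an integer linear function of $x$ with $O(s)$ bits. The remaining positions contribute constants.

The record determines each numerator and denominator within $n^2\delta$. On the event above, it therefore determines each head output within $2^{\beta+2}n^2\delta=2^{-\beta}/n$. Apply $\psi$ to these estimates. ∎

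### A.3 Matching constructions

If the attention outputs for different answers are $n^{-O(1)}$ apart, there is a decoder $\psi$ with $\beta=O(\log n)$. The sufficient sizes in Section 3 follow:

- The constructions of [1, Section 3.3] give each retrieval statistic with one head of dimension $O(\log n)$.
- Uniform attention with value $e_u+e_v\in\mathbb R^n$ on edge $uv$ gives all degrees. The same values, with attention concentrated on the tokens containing $q_j$, give the neighborhood of $q_j$.
- Uniform attention with one coordinate per pair gives the graph.

To see that genericity is necessary, take as edge values the columns of a binary parity-check matrix with $O(t\log n)$ rows in which any $2t$ columns are independent. Add a coordinate that counts edges. Uniform attention then identifies every graph with at most $t$ edges, so size $O(t\log^2 n)$ suffices to decide whether the edge set is a matching of size $t$. For $n\ge4t$ and $t\geq 2$, this task distinguishes two $(t-1)$-generic graphs with $t$ edges.

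## B Completeness of the retrieval tasks

**Theorem 6 (Formal version of Theorem 1).** *If $f$ is $w$-summarizable and $G,G'$ are $16w$-generic with $\mathrm{ret}(G)=\mathrm{ret}(G')$, then $f(G)=f(G')$.*

Call two pairs *separate* if they share no endpoint in $W$. A graph is $t$-generic exactly when every region contains $t$ pairwise separate edges and $t$ pairwise separate non-edges. The idea is to apply an exchange and then undo a slightly relabeled copy of it, so that only one edge moves.

**Claim 7 (Moving one edge).** *Suppose a region contains $6w+4$ pairwise separate edges of $G$ and $6w+4$ pairwise separate non-edges. For any edge $e$ and non-edge $e'$ in that region, $f(G)=f(G-e+e')$.*

*Proof.* Let $B$ consist of $2w$ pairwise separate pairs of the region. Since $2^{2w}>(2w+1)2^w$, two distinct sets $P,P'\subseteq B$ have the same cardinality and the same summary. Choose $e_0\in P\setminus P'$.

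Select $|P|-1$ edges and $2w-|P|$ non-edges of $G$ in the region, separate from each other and from $e,e'$. This can be done greedily. The pairs $e,e'$ exclude at most four members of each given family, and the selected edges exclude at most $4w$ further members of the non-edge family.

There are $\pi,\pi'\in\mathrm{Sym}(W)$ that agree on $B\setminus\{e_0\}$, send $P\setminus\{e_0\}$ to the selected edges and $B\setminus P$ to the selected non-edges, and satisfy $\pi e_0=e$ and $\pi'e_0=e'$. Then
$$G\cap\pi B=\pi P,\qquad (G-e+e')\cap\pi'B=\pi'P.$$
Replace $\pi P$ by $\pi P'$ in the first graph and $\pi'P$ by $\pi'P'$ in the second. Both replacements preserve $f$. Because $e_0\notin P'$, they produce the same graph. ∎

*Proof of Theorem 6.* We change one region at a time, so assume that $G,G'$ differ in only one. In that region, fix the four families of $16w$ pairs that witness the genericity of the two graphs.

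Let $D=G\setminus G'$ and $D'=G'\setminus G$, so $|D|=|D'|$. Only two of the four families can meet $D$, and they divide it into at most four atoms. Choose $D_1\subseteq D$ of size $\lfloor |D|/2\rfloor$ containing half of each atom, rounded up or down. Choose $D_1'\subseteq D'$ in the same way.

Move the edges of $D_1$ to $D_1'$ one at a time, and then those of $D\setminus D_1$ to $D'\setminus D_1'$. Each family contains at most two atoms. Throughout the first stage, at least $8w-1$ members of each family for $G$ therefore have the same status as in $G$. Throughout the second stage, the corresponding statement holds for $G'$. Since $8w-1\ge6w+4$, Claim 7 applies to every move. ∎

## C Accuracy on random graphs

**Theorem 8 (Formal version of Theorem 2).** *Fix $p\in(0,1)$ and any placement. For every task $f$ and every layer $\Phi$ of size $s$,*
$$\mathbb E_{x\sim G(n,p)}\,\Phi(x)_{f(x)}\le\max_g\Pr[g(\mathrm{ret}(x))=f(x)]+O\big((s/n)^{1/10}\log^2 n\big).$$

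Take $S,\tilde\psi$ from Lemma 5, with $S$ taking at most $2^w$ values and $w=\Theta(s)$. Define the symmetrized prediction
$$F(x)=\mathbb E_{\pi\in\mathrm{Sym}(W)}\,\tilde\psi(S(\pi x)).$$
It is invariant, and its accuracy is within $O(1/n)$ of that of $\Phi$. We show that it is close to $\mathbb E[F\mid\mathrm{ret}]$. Below, $|\cdot|$ is the Euclidean norm on $\mathbb R^{\mathcal Y}$ and $\|F\|^2=\mathbb E|F|^2$. Note that $|F|\le1$.

A *grid* consists of disjoint vertex pairs $(a_i,b_i)$ in $W$ and a set $C\subseteq[n]$ of further vertices, using at most $n/4$ vertices in all. Its *cells* are $\gamma=(i,c)$ with $c\in C$. The *slide* at $\gamma$ swaps the bits $x_{a_ic}$ and $x_{b_ic}$. Put $y_\gamma=x_{a_ic}-x_{b_ic}$.

For a set $R$ of cells, let $\mathcal F$ be generated by the sums $x_{a_ic}+x_{b_ic}$ for $(i,c)\in R$ and all bits outside these cells. Let $T\subseteq R$ be the set of cells whose sum is $1$. Given $\mathcal F$, the $y_\gamma$ are independent uniform signs on $T$ and zero on $R\setminus T$. Define
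$$\hat F_\gamma=\mathbb E[y_\gamma F\mid\mathcal F],\qquad F_R=\sum_{\gamma\in R}y_\gamma\hat F_\gamma.$$
The function $F_R$ is an orthogonal projection of $F$. By Bessel's inequality, $\sum_{\gamma\in R}|\hat F_\gamma|^2\le1$ pointwise.

**Lemma 9 (Restrictions have small linear part).** *For every grid and every $R$, we have $\|F_R\|^2=O(\zeta)$, where $\zeta=(w\log n/n)^{1/5}$.*

### C.1 Proof of Theorem 8

**From linear parts to products of slides.** The slides of a grid are commuting measure-preserving involutions. Decompose $F=\sum_J F^J$ orthogonally, where $F^J$ changes sign under the slides in $J$ and is fixed by the others. Then
$$F_R=\sum_{|J\cap R|=1}F^J.$$

Choose $j$ uniformly from $\{1,\dots,\lceil2\log n\rceil+1\}$, and put each cell in $R$ independently with probability $2^{-j}$. For every nonempty $J$, one value of $j$ satisfies $1/4<|J|2^{-j}\le1/2$. For that value, $|J\cap R|=1$ with probability at least $1/8$. Lemma 9 therefore gives $\sum_{J\ne\emptyset}\|F^J\|^2=O(\zeta\log n)$. Hence every product $\tau$ of slides of one grid satisfies
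$$\|F\circ\tau-F\|=O\big(\sqrt{\zeta\log n}\big).\tag{1}$$

**From slides to blocks.** Let $n_0\in(n/16,n/8]$ be a power of two. A *block* is a set of pairs $A\times C$, where $A\subseteq W$ has size $n_0$, and $C$ is either a disjoint subset of $W$ of size $n_0$ or a single query vertex.

Indexing $A$ and $C$ by binary strings identifies the block with $\{0,1\}^d$ for some $d=O(\log n)$. By Beneš's theorem [13], every permutation of $\{0,1\}^d$ is a product of $2d-1$ permutations, each of which only swaps strings differing in one prescribed coordinate. Each factor is a product of slides of one grid. By (1), every permutation $\tau$ of the bits of a block satisfies
$$\|F\circ\tau-F\|\le\Delta,\qquad\text{where }\Delta=O\big(\sqrt\zeta\,\log^{3/2}n\big).$$
If $\Pi_B$ averages over all permutations of a block $B$, it follows that $\|F-\Pi_BF\|\le\Delta$.

**From blocks to regions.** Fix a region. Let $\Pi$ average over all permutations of its bits, and let $M=\mathbb E_B\Pi_B$ for a uniformly random block in it. Any two pairs of the region both lie in $B$ with probability at least a constant $c_0>0$.

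Consider two graphs that differ by transposing two bits of the region. If both bits lie in $B$, their shuffles can be coupled to coincide. Otherwise, applying the same shuffle leaves them one transposition apart. Thus, on each orbit of the permutations of the region, $M$ contracts Lipschitz constants in the transposition metric by a factor $1-c_0$. Its nonconstant eigenfunctions on that orbit have eigenvalues at most $1-c_0$. Since $M$ is self-adjoint,
$$c_0\|F-\Pi F\|^2\le\langle F,F-MF\rangle=\mathbb E_B\|F-\Pi_BF\|^2\le\Delta^2.$$

The product of the projections $\Pi$ over the $k+1$ regions is conditional expectation given $\mathrm{ret}$. Therefore $\|F-\mathbb E[F\mid\mathrm{ret}]\|=O(\Delta)$, and the accuracies of these two predictors differ by $O(\Delta)$. The second is a randomized predictor that sees only $\mathrm{ret}$, so its accuracy is at most $\mathrm{base}(f)$. Finally, $\Delta=O((s/n)^{1/10}\log^2n)$. ∎

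### C.2 Proof of Lemma 9

The difficulty is that a small set $R$ fits entirely in the summary. We use other edges to mask it with noise. The noise is then resampled so that it masks $R$ even from an observer who knows those other edges.

Assume $\zeta\le1$, as otherwise there is nothing to prove. Set
$$r=\lceil1/\zeta\rceil,\qquad\eta=r^{-1/2},\qquad K=\lceil r^2\log n\rceil,\qquad n_1=\lfloor n/(4K)\rfloor.$$

Averaging $\tilde\psi(S(\pi x))$ over $r$ independent permutations approximates $F$ with mean squared error at most $1/r$. Fix permutations attaining this bound and concatenate their summaries. After redefining the vectors $\lambda_e$, the function $F$ is within $\eta$ of a function of $\sum_ex_e\lambda_e$, a sum that takes at most $2^{rw}$ values. By invariance,
$$F\text{ is within }\eta\text{ of a function of }\sum_ex_e\lambda_{\pi e},\quad\text{for every }\pi\in\mathrm{Sym}(W).\tag{2}$$

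**One trial.** Fix disjoint sets $D,D'\subseteq W$ of $n_1$ vertices outside the grid, a permutation $\pi\in\mathrm{Sym}(W)$, and signs $\varepsilon_i$. Let $(a_i',b_i')$ be $(a_i,b_i)$ if $\varepsilon_i=1$ and $(b_i,a_i)$ otherwise. For $\gamma=(i,c)$, write $\lambda_\gamma=\lambda_{\pi(a_ic)}$. Define
$$Y=\sum_{\gamma=(i,c)\in R}x_{a_i'c}\lambda_\gamma,\qquad Y'=\sum_{\gamma=(i,c)\in R}x_{b_i'c}\lambda_\gamma,$$
$$U=\sum_{e\in D\times C}x_e\lambda_{\pi e},\qquad U'=\sum_{e\in D'\times C}x_e\lambda_{\pi e}.$$

Let $E_1,E_2,E_3$ be conditional expectation given $Y+U$, $Y'+U'$ and $U+U'$, respectively, in each case together with all bits not occurring in that sum. Each satisfies $\|F-E_jF\|\le\eta$. For $E_3$, apply (2) to $\pi$. For $E_1$ or $E_2$, first compose $\pi$ with those transpositions $(a_i\,b_i)$ that send $a_i'$, respectively $b_i'$, to $a_i$. These transpositions fix $C$, $D$ and $D'$. Since the $E_j$ are contractions,
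$$\|F-E_3E_1E_2F\|\le3\eta.$$

The operators $E_1,E_2$ act on disjoint sets of independent bits. So $E_1E_2F$ is a function of $Y+U$, $Y'+U'$ and the bits occurring in neither. Applying $E_3$ replaces $(U,U')$ by a fresh sample $(\hat U,\hat U')$ conditioned on having the same sum, and averages.

Put $\Omega=Y+\hat U$. Both $Y+Y'$ and $U+U'$ are $\mathcal F$-measurable, so $\Omega$ and $\mathcal F$ determine $Y'+\hat U'$. Hence $E_3E_1E_2F=\mathbb E[\varphi\mid x]$ for some $(\Omega,\mathcal F)$-measurable $\varphi$ with $|\varphi|\le1$. It follows that
$$\|F_R\|^2=\langle F,F_R\rangle\le3\eta\|F_R\|+\big\|\mathbb E[F_R\mid\Omega,\mathcal F]\big\|.\tag{3}$$

**Averaging the signs.** Let $T_i$ be the set of cells of $T$ with first coordinate $i$. For $\gamma\in T_i$, put $z_\gamma=\varepsilon_iy_\gamma$ and $\nu_\gamma=\mathbb E[z_\gamma\mid\Omega,\mathcal F]$. Up to an $\mathcal F$-measurable shift,
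$$\Omega=Y_T+\hat U,\qquad\text{where }Y_T=\sum_{\gamma\in T}\frac{1+z_\gamma}2\lambda_\gamma.$$
In particular, the law of $\nu$ given $\mathcal F$ does not depend on $\varepsilon$. Define
$$\ell_i=\min\Big\{1,\sum_{\gamma\in T_i}\mathbb E[\nu_\gamma^2\mid\mathcal F]\Big\}.$$
For fixed $D,D'$, this depends only on $T$, $\pi$ and $U+U'$.

We have $\mathbb E[F_R\mid\Omega,\mathcal F]=\sum_i\varepsilon_i\sum_{\gamma\in T_i}\nu_\gamma\hat F_\gamma$. Averaging its squared norm over uniform signs removes the cross terms between different $i$. Bounding each remaining term by the better of Jensen's inequality and Cauchy–Schwarz gives
$$\mathbb E_\varepsilon\big\|\mathbb E[F_R\mid\Omega,\mathcal F]\big\|^2\le\mathbb E\sum_i\ell_i\sum_{\gamma\in T_i}|\hat F_\gamma|^2.\tag{4}$$

**Claim 10 (Each row leaks little).** *For uniformly random $\pi$, every $i$ and every value of $T$, we have $\mathbb E[\ell_i\mid T]\le\mu$, where $\mu=O(rw/n_1)$.*

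*Proof.* Fix $T$ and $\pi$. For $C'\subseteq C$ and fresh fair bits $\xi_c$, let
$$I(C')=\mathsf H\Big(U+\sum_{c\in C'}\xi_c\lambda_{\pi(a_ic)}\Big)-\mathsf H(U).$$
This is the information that the noisy sum carries about the bits. It is monotone in $C'$, because adding an independent variable cannot decrease entropy. It is subadditive on disjoint sets by the chain rule, because conditioning on the independent bits of one set can only increase the information about the other. Define $I'$ in the same way using $U'$.

The variables $z,\hat U,\hat U'$ are independent, and $\nu_\gamma$ is the conditional mean of $z_\gamma$ given $(Y_T+\hat U,\ \hat U'-Y_T)$. By Pinsker's inequality and the independence of the $z_\gamma$,
$$\sum_{\gamma\in T_i}\mathbb E\nu_\gamma^2\le2\,\mathsf I\big(z_{T_i};\,Y_T+\hat U,\ \hat U'-Y_T\big)\le2\big(I(C)+I'(C)\big).$$
For the second inequality, condition on $z$ outside $T_i$. The two observations are then independent given $z_{T_i}$, so their information is at most the sum of the individual informations. Now use monotonicity and the symmetry $\xi\mapsto1-\xi$.

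It remains to bound $\mathbb E_\pi I(C)$, as $I'$ is symmetric. Let $X=\sum_{c\in C}\chi_c\lambda_{\pi(a_ic)}$ for fresh Bernoulli$(p)$ bits $\chi_c$, and let $\kappa=\lceil1/(2p_0)\rceil$. A Bernoulli$(p)$ bit is a mixture in which a fair bit has weight $1/\kappa$. Condition on the set $C_1$ of fair bits and on the values of the others. Then
$$\mathsf I(\chi;X+U)=\mathsf H(X+U)-\mathsf H(U)\ge\mathbb E\,I(C_1)\ge I(C)/\kappa.$$
The last step is subadditivity over a random partition of $C$ into $\kappa$ parts.

The sum $X+U$ is formed from $n_1+1$ independent rows, indexed by $D\cup\{a_i\}$. Its informations about the individual rows total at most $\mathsf H(X+U)\le rw$. They have equal means over uniform $\pi$. Hence $\mathbb E_\pi I(C)\le\kappa rw/(n_1+1)$. ∎

**Averaging the trials.** The coefficients $\hat F_\gamma$ could concentrate on the few rows that leak in one trial. We therefore run $K$ trials, with independent uniform permutations and pairwise disjoint sets $D,D'$. There is room because $2Kn_1\le n/2$. Let $\bar\ell_i$ be the average of $\ell_i$ over the trials.

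Given $T$, the $K$ terms are independent and lie in $[0,1]$, so Claim 10 gives $\mathbb E e^{K\bar\ell_i}\le e^{2K\mu}$. Therefore
$$\mathbb E\max_i\bar\ell_i\le2\mu+\frac{\ln n}K=O\Big(\frac{r^3w\log n}n+\frac1{r^2}\Big)=O(r^{-2}).$$
Since $\sum_\gamma|\hat F_\gamma|^2\le1$, this also bounds the right side of (4), averaged over trials and permutations. For some choice of trial, permutation and signs, (3) thus reads
$$\|F_R\|^2\le3r^{-1/2}\|F_R\|+O(1/r).$$
Hence $\|F_R\|^2=O(1/r)=O(\zeta)$. ∎

## D The second gap

**Theorem 11 (Formal version of Theorem 3).** *Fix $p\in(0,1)$. If $f$ is $w$-summarizable, there is a function $g$ of the degree statistics such that*
$$\Pr_{G\sim G(n,p)}[f(G)\ne g(G)]\le n^{O(1)}\,2^{-\Omega(n/\sqrt w)}.$$

A *switch* replaces edges $ac,bd$ by non-edges $ad,bc$. The theorem follows from a local invariance lemma and the mixing of the switch chain.

**Lemma 12 (A switch almost never matters).** *Let $f$ be $w$-summarizable and fix distinct $a,b,c,d\in W$. From $G\sim G(n,p)$, form $G^+$ by making $ac,bd$ present and $ad,bc$ absent, and form $G^-$ by doing the opposite. For a constant $c_1>0$,*
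$$\Pr[f(G^+)\ne f(G^-)]\le2^{-\lfloor c_1n/\sqrt w\rfloor}.$$

**Theorem 13 (Theorem 4 and Corollary 6 of [15]).** *Consider a graphical degree sequence on $n'$ vertices with*
$$(d_{\max}-d_{\min}+1)^2\le4d_{\min}(n'-d_{\max}-1).$$
*The lazy switch chain is a symmetric Markov chain on its realizations that performs at most one switch per step. From any start, it is within total variation distance $\epsilon$ of uniform after $\mathrm{poly}(n')\ln(1/\epsilon)$ steps.*

*Proof of Theorem 11.* Given the degree statistics, $G[W]$ is uniform among the realizations of its degree sequence. By Chernoff's bound, that sequence satisfies the hypothesis of Theorem 13 with probability $1-e^{-\Omega(n)}$.

Run the switch chain on $G[W]$ for the $n^{O(1)}$ steps that Theorem 13 requires with $\epsilon=e^{-n}$. Every intermediate graph has law $G(n,p)$. By Lemma 12 and a union bound over steps and quadruples, $f$ changes along the way with probability at most $n^{O(1)}2^{-\Omega(n/\sqrt w)}$.

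Except with probability $e^{-\Omega(n)}$, the endpoint can be coupled to a copy $G'$ of $G$ that is independent of $G$ given the degree statistics. Let $g$ be the most likely answer given those statistics. Every probability vector $u$ satisfies $\max_yu_y\ge\sum_yu_y^2$, so $\Pr[f(G)\ne g(G)]\le\Pr[f(G)\ne f(G')]$. ∎

### D.1 Proof of Lemma 12

We find an exchange that deletes a prescribed edge, and apply four copies of it whose side effects cancel.

**A random template.** Put
$$\theta=\frac{p^2}{p^2+(1-p)^2},\qquad t=\left\lceil\sqrt{\frac{2w}{p^2\log(1/\theta)}}\right\rceil,\qquad K=\left\lfloor\frac{|W|-4}{3t}\right\rfloor.$$
We prove the bound $2^{-K}$, and may assume $K\ge1$.

View $[t]\times[t]$ as a complete bipartite graph inside $W$. Whether a triple of its subsets is an exchange does not depend on the embedding. Draw $P\subseteq B\subseteq[t]^2$ by placing each cell independently in $P$ with probability $p^2$, in $B\setminus P$ with probability $(1-p)^2$, and outside $B$ otherwise. Call $e\in P$ *stuck* if $e\in P'$ for every exchange $(B,P,P')$.

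Given $B$, the set $P$ contains each cell of $B$ independently with probability $\theta$. If $j$ cells are stuck, every set with the same summary as $P$ contains all of them, so that summary has probability at most $\theta^j$. Thus
$$\mathbb E[j]\cdot\log(1/\theta)\le\mathsf H(\sigma_B(P)\mid B)\le w.$$
Permuting rows and columns shows that all $t^2$ cells are equally likely to be stuck. Consequently,
$$\Pr[(1,1)\text{ is stuck}\mid(1,1)\in P]\le\frac{w}{t^2p^2\log(1/\theta)}\le\frac12.\tag{5}$$

**Four copies.** Choose disjoint lists $X,X',Y$ of $t-1$ vertices in $W\setminus\{a,b,c,d\}$, and embed the template in four ways:
$$\Gamma_1=(a,X)\times(c,Y),\qquad\Gamma_2=(b,X')\times(d,Y),$$
$$\Gamma_3=(b,X)\times(c,Y),\qquad\Gamma_4=(a,X')\times(d,Y).$$
The copies $\Gamma_1,\Gamma_2$ share no pair, and neither do $\Gamma_3,\Gamma_4$. For every cell other than $(1,1)$, its two images under $\Gamma_1,\Gamma_2$ are the same two pairs as its images under $\Gamma_3,\Gamma_4$. The images of $(1,1)$ are $ac,bd$ and $bc,ad$, respectively.

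Let $B$ consist of the cells whose images under $\Gamma_1,\Gamma_2$ have the same status in $G^+$, and let $P$ consist of those whose images are both edges. Then $(B,P)$ has the template law conditioned on $(1,1)\in P$. By (5), with probability at least $1/2$ there is an exchange $(B,P,P')$ with $(1,1)\notin P'$.

In that case, start from $G^+$ and replace $P$ by $P'$ in $\Gamma_1$ and then in $\Gamma_2$. Since $bc$ and $ad$ are absent, both $\Gamma_3$ and $\Gamma_4$ now show exactly the pattern $P'$ on $B$. Replace $P'$ by $P$ in both. This restores every pair other than the four images of $(1,1)$, and leaves $ad,bc$ present and $ac,bd$ absent. Four exchanges have transformed $G^+$ into $G^-$, so $f(G^+)=f(G^-)$.

Finally, make $K$ vertex-disjoint choices of $(X,X',Y)$. The resulting templates depend on disjoint sets of random bits, so all $K$ attempts fail with probability at most $2^{-K}$. ∎
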